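# Towards Minimax Constraint Layers: The Least Constraint Violation of Any Differentiable Combinatorial Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot neural solvers for combinatorial optimization (CO) end in a differentiable layer that turns scores into a nearly feasible decision. Its constraint violation (CV) is usually reduced in two ways: 1) a lower temperature, which enlarges the gradients; 2) more noise, which degrades the decision. Existing CV bounds concern particular layers. We ask how small the violation of *any* randomized layer can be at Lipschitz constant $L$ and regret $R$. For every finite feasible set, the answer is governed by its Gaussian width $w$. The least probability of an infeasible output has order $\min\{1,u\}$, where $u=w^2/(LR)$. It equals $(1+o(1))u/4$ when $u$ is small and the width is large compared with the diameter. When violation is charged as a penalty, one projection with noise of random scale attains the sharp constant for every feasible set. For selecting $k$ of $m$ items, the least Frobenius CV has order $\min\{u,\sqrt u,\sqrt k\}$. In the sparse, small-violation limit it is $k^2\log(m/k)/(4LR)$. Gumbel-Sinkhorn misses this value by a factor of at least $4\log2$, and two small changes make it optimal.

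## 1 Introduction

A one-shot CO network is trained on relaxed decisions and evaluated on discrete ones (Karalias & Loukas, 2020). Wang et al. (2023) measure this mismatch by the CV, the expected distance from the output to the nearest feasible solution. For cardinality constraints they propose CardNN-GS, which adds Gumbel noise of scale $\sigma$ to the scores and then applies the Sinkhorn top-$k$ operator of Xie et al. (2020) at temperature $\tau$. They bound its CV, and they name controlled violation for general constraints as their long-term goal.

CV alone cannot rank layers, because exact top-$k$ and a constant output both have CV zero. Wang et al. observe in their Appendix E.4 that a small $\tau$ risks exploding gradients, and that a large $\sigma$ has its own cost. This suggests a question:

> *Given a bound on the gradient and a bound on the loss of score, what is the least violation of any layer, and does Gumbel-Sinkhorn attain it?*

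Three lines of work come close: 1) Analyses of specific relaxations (Xie et al., 2020; Wang et al., 2023; Vivier-Ardisson et al., 2026) give upper bounds and do not exclude better layers. 2) Optimal trade-offs between smoothness and regret (Epasto et al., 2020; Goldberg et al., 2026) cover all selection rules, but allow arbitrarily fractional outputs. 3) Smoothed analysis (Beier & Vöcking, 2006; Friedlander, 2026) bounds the stability of the optimal vertex under a given perturbation model. To our knowledge, the optimum over all layers has not been studied.

Table 1: Worst-case CV at Lipschitz constant $L$ and regret $R$, in units of $k^2\log(m/k)/(LR)$, as this unit tends to $0$ and $m/k\to\infty$.

| layer | CardNN-GS, any $\tau,\sigma$ | Alg. 1, Gumbel version | every layer |
|---|---|---|---|
| noise scale | fixed | random | arbitrary |
| relaxation | Sinkhorn | projection | arbitrary |
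| CV | $\ge\log 2\approx0.69$ | $\mathbf{1/4}$ | $\ge1/4$ |

**We make three contributions:**

- **A Lower Bound for All Layers and All Constraints.** It assumes nothing about the noise or the architecture, and its leading constant is sharp.
- **Layers That Match It.** They consist of Euclidean projections with a randomized noise scale.
- **The Optimal CV under Cardinality Constraints.** We find its order throughout the range $LR\ge2k$, and its constant when the violation is small.

## 2 Minimax Layers for General Constraints

Let $\mathcal H\subset\mathbb R^m$ be a finite feasible set with diameter $\Delta>0$ and convex hull $\mathcal P$. Norms are Euclidean, $\Pi$ is the projection onto $\mathcal P$, and $g$ is a standard Gaussian vector. Define

$$M(s)=\max_{h\in\mathcal H}\langle s,h\rangle,\qquad \mathrm{Reg}(s,x)=M(s)-\langle s,x\rangle,\qquad w=\mathbb E M(g).$$

Translating $\mathcal H$ changes neither regret nor width, so we assume $\|h\|\le\Delta$ on $\mathcal H$.

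**Definition 2.1** (Layer, violation). An *$L$-layer* is a jointly measurable random map $f:\mathbb R^m\to\mathcal P$ whose realizations are all $L$-Lipschitz. We measure its violation $\nu$ in two settings.

- *General setting:* $\mathcal H$ is arbitrary and $\nu(x)=\mathbb 1[x\notin\mathcal H]$.
- *Cardinality setting:* $\mathcal H=\{h\in\{0,1\}^m:\sum_ih_i=k\}$ with $1\le k\le m/2$, and $\nu=2\,\mathrm{cv}$, where $\mathrm{cv}(x)=\sqrt2\,\mathrm{dist}(x,\mathcal H)$.

*Remark* 2.2 (Relation to CardNN). The transport plan of Wang et al. has rows $\mathbf 1-x$ and $x$, so $\mathbb E\,\mathrm{cv}(f(s))$ is exactly their CV. The factor 2 in $\nu$ gives both settings the same constants. The case $k>m/2$ follows by complementation. The number $L$ bounds the factor by which backpropagation through one sample can enlarge a gradient.

### 2.1 A Lower Bound from Gaussian Scores

**Proposition 2.3.** *In both settings, let $f$ be an $L$-layer, let $s=ag$ be independent of $f$ with $a>0$, and put $p=\mathbb E\nu(f(s))$. Then*

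$$\mathbb E\,\mathrm{Reg}(s,f(s))+La^2p\ \ge\ aw\,(1-13\sqrt p)-\frac{\Delta^2}{2L}.\tag{1}$$

*Proof sketch:* Translate the region where $f$ outputs $h$ by $-h/L$. The Lipschitz bound keeps the translated regions from overlapping. If the regret is small, they gain Gaussian mass, and the mass of the infeasible region must cover this gain. See Appendix C.1. □

### 2.2 The Random-Scale Projection Layer

---

**Algorithm 1: Random-Scale Projection Layer**

**Input:** scores $s$; gradient bound $L$; scale $a$.

1. Draw one uniform variable $U\in(0,1)$, shared by all coordinates.
2. *Gaussian version:* set $\xi=g$ and $\sigma=a\sqrt{1-U^2}/U$.
   *Gumbel version:* draw i.i.d. standard Gumbel $\xi_i$ and set $\sigma=a/U$.

**Output:** $\Pi\big(L(s+\sigma\xi)\big)$.

---

Since $\Pi$ is 1-Lipschitz, this is an $L$-layer. We first charge violation at a price $\lambda$.

**Theorem 2.4.** *In both settings, if $\kappa=w/\sqrt{\lambda L}\le1$, then*

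$$\inf_{L\text{-layers }f}\ \sup_s\ \mathbb E\big[\mathrm{Reg}(s,f(s))+\lambda\,\nu(f(s))\big]=\big(1+O(\sqrt\kappa)\big)\,w\sqrt{\lambda/L},\tag{2}$$

*with an absolute implied constant. The Gaussian version of Alg. 1 with $a=\sqrt{\lambda/L}$ attains this value.*

*Proof sketch:* At a fixed scale, regret and violation are both controlled by one increasing function of $\sigma$ with range in $[0,w]$. The law of $\sigma$ gives every increment of this function the same cost. See Appendix C.2. □

Next we impose a regret budget. Let $\nu^*(L,R)$ be the infimum of $\sup_s\mathbb E\nu(f(s))$ over $L$-layers with $\sup_s\mathbb E\,\mathrm{Reg}(s,f(s))\le R$, and put

$$u=\frac{w^2}{LR}.$$

We assume $LR\ge\Delta^2$. This excludes little, since no such layer exists when $LR<\Delta^2/16$ (Appendix C.3).

**Theorem 2.5.** *(a) In the general setting, $\min\{1,u\}/8000\le\nu^*\le\min\{1,2u\}$.*

*(b) In both settings, $\nu^*\ge\frac u4(1-13\sqrt u-\pi u)$. Moreover, uniformly over feasible sets,*

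$$\nu^*=(1+o(1))\,\frac{w^2}{4LR}\qquad\text{as }u\to0\text{ and }\Delta/w\to0.\tag{3}$$

*Proof sketch:* The lower bounds come from Eq. (1). For the upper bound in Eq. (3), draw a budget uniformly from about $[0,2R]$ and use the largest noise scale that this budget permits at the given scores. See Appendix C.3. □

**Corollary 2.6.** *For $n\times n$ permutation matrices, spanning trees of $K_n$, and Hamiltonian cycles of $K_n$, the least probability of an infeasible output is $(1+o(1))\,n^2\log n/(2LR)$, provided $n\to\infty$ and this quantity tends to $0$ (see Appendix C.3).*

## 3 The Cardinality-Constrained Case

Write $CV^*=\nu^*/2$ for the least worst-case CV. Here $u=\Theta\big(k^2\log(em/k)/(LR)\big)$.

**Theorem 3.1.** *For all $1\le k\le m/2$ and $LR\ge2k$, with absolute implied constants,*

$$CV^*=\Theta\big(\min\{u,\sqrt u,\sqrt k\}\big).$$

*If $u\to0$ and $m\to\infty$, then $CV^*=(1+o(1))\,u/8$, uniformly in $k$.*

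*Proof sketch:* The new case is large $u$. A change of variables shows that, with constant probability, order $\min\{u,k\}$ coordinates are far from the nearest feasible solution. See Appendix C.4. □

In the sparse limit, the optimum is reached by making two changes to CardNN-GS: divide the noise by $U$, and replace Sinkhorn by projection.

**Proposition 3.2.** *Let $m/k\to\infty$ and $u\to0$, so that $CV^*\sim k^2\log(m/k)/(4LR)$.*

*(a) The Gumbel version of Alg. 1 with $a=(R-k/L)/(k\log(em/k))$ has worst-case regret at most $R$ and worst-case CV $(1+o(1))\,CV^*$.*

*(b) If CardNN-GS, run to convergence with any $\tau$ and $\sigma$, is an $L$-layer with worst-case regret at most $R$, then its worst-case CV is at least $(4\log2-o(1))\,CV^*$.*

The proof is in Appendix C.5.

## 4 Conclusions

Gradient size, regret and violation cannot all be small. In the high-dimensional, small-violation regime, the least product of Lipschitz constant, regret and infeasibility probability is $w^2/4$, whatever the constraint. For sparse cardinality constraints, Gumbel noise reaches the optimal CV once its scale is randomized and Sinkhorn is replaced by projection.

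## A Related Work

**Differentiable Constraint Layers.** CV and CardNN-GS are due to Wang et al. (2023). Projection layers appear as sparsemax and SparseMAP (Martins & Astudillo, 2016; Niculae et al., 2018). Paulus et al. (2020) combine noise with convex relaxations, including projection. What is new in Alg. 1 is the law of the scale and its optimality.

**Smoothness and Stability.** Epasto et al. (2020) and Goldberg et al. (2026) prove the closest lower bounds, for soft-max and top-$k$ respectively. These involve regret and smoothness only. Gaussian maxima bound the Hessian trace in the smoothing analysis of Abernethy et al. (2014), and Friedlander (2026) relates the Gaussian width to stability radii over 0/1 polytopes. The easy upper bound in Theorem 2.5(a) is in the spirit of these works. Our contribution is the converse for all layers and the sharp constants.

**Borrowed Tools.** The divergence of a polyhedral projection is a face dimension (Meyer & Woodroofe, 2000). Lemma C.2 is a form of the payment identity of Myerson (1981), and $a/U$ is the equal-revenue law from auction theory. At $L=\infty$, the mean of our Gaussian layer is the gradient of the standard solution of the Stein equation for $M$ (Barbour, 1990). Zhang & Ramdas (2026) use the Stein equation to obtain sharp trade-offs in one-dimensional online learning. Our volume arguments are finite-dimensional Gaussian changes of variables in the manner of Ramer (1974).

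## B Limitations

1) Regret is measured against the scores given to the layer. We prove nothing about a nonlinear downstream objective or about training, and we report no experiments.

2) For general constraints we determine the probability of infeasibility. We determine the expected distance only for cardinality constraints.

3) Projection can be computationally hard, as it is for Hamiltonian cycles. The layer behind Eq. (3) also uses exact Gaussian expectations. Under a cardinality constraint, Alg. 1 needs only a sort.

## C Proof of Theorems

We first collect notation and standard facts. The letter $C$ denotes absolute constants.

- Restricting the maximum to a diametral pair gives $w\ge\Delta/\sqrt{2\pi}$, that is, $\Delta^2/2\le\pi w^2$.
- The Gaussian Poincaré inequality gives $\mathrm{Var}\,M(g)\le\max_h\|h\|^2$, so $\mathbb EM(g)^2\le9w^2$. Hence $S=|M(g)|+|M(-g)|$ satisfies $\mathbb ES^2\le36w^2$.
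- $D(x)$ is the dimension of the face of $\mathcal P$ whose relative interior contains $x$. If $D(x)=0$, then $x\in\mathcal H$.
- In the cardinality setting, $\Delta^2=2k$. Splitting the coordinates into $k$ blocks, and using the usual bound on a Gaussian maximum, gives
$$k\,\mathbb E\max_{i\le\lfloor m/k\rfloor}g_i\le w\le k\sqrt{2\log(em/k)}.$$
Thus $w\ge k/\sqrt\pi$ and $w^2=\Theta(k^2\log(em/k))$. Also $w^2\sim2k^2\log(m/k)$ as $m/k\to\infty$.
- In that setting, a point $x\in\mathcal P\setminus\mathcal H$ has $D(x)+1\ge2$ fractional coordinates. A random vertex $h$ with mean $x$ has $\mathbb E\|x-h\|^2=\sum_ix_i(1-x_i)$. Therefore
$$\mathrm{cv}(x)^2\le\min\{D(x),2k\}.\tag{4}$$

### C.1 Proof of Proposition 2.3

**Lemma C.1.** *Let $A\subset\mathbb R^m$ be measurable and let $h:A\to\mathcal H$ be $(1/t)$-Lipschitz. Then*

$$P(g\notin A)\ge t\,\mathbb E[\langle g,h(g)\rangle\mathbb 1_A]-t^2\Delta^2/2.$$

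*Proof.* By continuity in $t$, we may assume that the Lipschitz constant is less than $1/t$. Then $z\mapsto z-th(z)$ is injective on $A$, so the sets $h^{-1}(v)-tv$, for $v\in\mathcal H$, are disjoint. Adding their Gaussian measures gives

$$\mathbb E\big[\mathbb 1_A\exp\big(t\langle g,h(g)\rangle-t^2\|h(g)\|^2/2\big)\big]\le1.$$

Now apply $e^z\ge1+z$. □

*Proof of Proposition 2.3.* Put $x=f(ag)$ and $Q=\mathrm{Reg}(g,x)\ge0$. The expected regret is $a\mathbb EQ$, and $x$ is $La$-Lipschitz in $g$. We apply Lemma C.1 to each realization of $f$ and then average.

**General setting.** Take $A=\{x\in\mathcal H\}$ and $t=1/(La)$. Multiplying by $La^2$ and using Cauchy–Schwarz,

$$La^2p\ge a\,\mathbb E[(M(g)-Q)\mathbb 1_A]-\frac{\Delta^2}{2L}\ge a\big(w-3w\sqrt p-\mathbb EQ\big)-\frac{\Delta^2}{2L}.$$

**Cardinality setting.** Let $h$ be a vertex nearest to $x$. Put $c=\min\{1,\mathrm{cv}(x)\}$ and $\mu=\|x-h\|_\infty\le c$. If $\mu>0$, then $h+(x-h)/\mu$ lies in $[0,1]^m$ and has sum $k$, so it belongs to $\mathcal P$. Hence $\langle g,x-h\rangle\le cS$, and

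$$\langle g,h\rangle\ge M(g)-Q-cS.$$

For $0\le r<1$, let $A_r=\{\mathrm{cv}(x)\le r\}$. Distinct vertices are at least $\sqrt2$ apart. So for $g,g'\in A_r$ with $h\ne h'$,

$$\|h-h'\|\le La\|g-g'\|+\sqrt2\,r\le La\|g-g'\|+r\|h-h'\|.$$

Lemma C.1 therefore applies on $A_r$ with $t=(1-r)/(La)$:

$$P(\mathrm{cv}>r)\ge\frac{1-r}{La}\Big(w-\mathbb EQ-\mathbb E[cS]-\mathbb E[S\mathbb 1_{\mathrm{cv}>r}]\Big)-\frac{(1-r)^2\Delta^2}{2L^2a^2}.$$

Integrate over $r\in[0,1)$ and multiply by $2La^2$. Since $\int_0^1\mathbb 1_{\mathrm{cv}>r}\,dr=c$ and $p=2\mathbb E\,\mathrm{cv}$,

$$La^2p\ge a\big(w-\mathbb EQ-3\mathbb E[cS]\big)-\frac{\Delta^2}{3L}.$$

Finally, $\mathbb Ec^2\le p/2$, so $3\mathbb E[cS]\le18w\sqrt{p/2}\le13w\sqrt p$. □

### C.2 Proof of Theorem 2.4

Fix $s$ and an integrable noise vector $\xi$ with mean zero. The convex function

$$M_L(z)=\max_{x\in\mathcal P}\big\{\langle z,x\rangle-\|x\|^2/(2L)\big\}$$

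has maximizer and gradient $\Pi(Lz)$. Define

$$x_\sigma=\Pi(L(s+\sigma\xi)),\qquad G(\sigma)=\mathbb EM_L(s+\sigma\xi),\qquad y(\sigma)=G'(\sigma)=\mathbb E\langle\xi,x_\sigma\rangle.$$

The function $y$ is continuous and nondecreasing, with $y(0)=0$ and $y\le\mathbb EM(\xi)$.

**Lemma C.2.** *We have*

$$\mathbb E\,\mathrm{Reg}(s,x_\sigma)\le M(s)-G(\sigma)+\sigma y(\sigma)\le\frac{\Delta^2}{2L}+\int_0^\sigma r\,dy(r).$$

*Proof.* Dropping the quadratic term gives $G(\sigma)\le\mathbb E\langle s,x_\sigma\rangle+\sigma y(\sigma)$, which is the first inequality. For the second, use $M(s)\le G(0)+\Delta^2/(2L)$ and integrate by parts. □

**Lemma C.3.** *Let $\xi=g$ and $\beta=w/(L\sigma)$. In both settings,*

$$\mathbb ED(x_\sigma)=\frac{y(\sigma)}{L\sigma}\le\beta,\qquad\mathbb E\nu(x_\sigma)\le\frac{y(\sigma)}{L\sigma}+C\beta^{3/2}.$$

*Proof.* The preimage under $\Pi$ of the relative interior of a face is the orthogonal sum of that relative interior and the normal cone of the face. In the interior of this preimage, the Jacobian of $\Pi$ is the orthogonal projector onto the directions of the face. So $\mathrm{div}\,\Pi=D\circ\Pi$ almost everywhere, and Gaussian integration by parts gives the identity.

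In the general setting, $\nu\le D$ finishes the proof. In the cardinality setting, Eq. (4) gives $\nu\le2D$, which settles $\beta>1$. Assume now that $\beta\le1$, and put $t=1/(L\sigma)\le\sqrt\pi\beta$.

*Faces of dimension at least two.* Apply Lemma C.1 to $g\mapsto x_\sigma$ on $\{D=0\}$. Since $P(D\ge1)\le\beta$,

$$P(D\ge1)\ge\mathbb ED-t\,\mathbb E[M(g)\mathbb 1_{D\ge1}]-\pi\beta^2\ge\mathbb ED-3\beta^{3/2}-\pi\beta^2.$$

Hence $\mathbb E(D-1)_+\le7\beta^{3/2}$. For $D\ge2$ we have $\nu\le2\sqrt D\le3(D-1)$, so these faces contribute at most $21\beta^{3/2}$.

*Edges.* Condition on $x_\sigma$ lying inside a given edge, and let $v\in(-1/\sqrt2,1/\sqrt2)$ be its signed distance from the midpoint. By the orthogonal decomposition above, $v$ has density proportional to $e^{bv-t^2v^2/2}$ for some $b$. Also $\nu\le2-2\sqrt2|v|$. This bound decreases in $|v|$ and has mean 1 under the uniform law. As $\cosh(bv)$ increases in $|v|$, Chebyshev's association inequality shows that its mean under the weight $e^{bv}$ is at most 1. The remaining factor $e^{-t^2v^2/2}$ lies in $[e^{-t^2/4},1]$. Edges thus contribute at most $e^{t^2/4}P(D=1)\le\mathbb ED+C\beta^3$. □

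*Proof of Theorem 2.4.* With $a=\sqrt{\lambda/L}$ we have $\lambda=La^2$, $\lambda\kappa=aw$ and $\Delta^2/(2L)\le\pi\kappa\,aw$.

For the lower bound, suppose a layer has worst-case cost at most $aw$. Then $p\le\kappa$ in Eq. (1), so its cost is at least $aw(1-13\sqrt\kappa-\pi\kappa)$.

For the upper bound, the scale $\sigma=a\sqrt{1-U^2}/U$ satisfies

$$P(\sigma>r)=\frac a{\sqrt{a^2+r^2}},\qquad\mathbb E\Big[\frac{\mathbb 1_{\sigma>r}}\sigma\Big]=\frac1a\Big(1-\frac r{\sqrt{a^2+r^2}}\Big).$$

Thus $rP(\sigma>r)+a^2\,\mathbb E[\mathbb 1_{\sigma>r}/\sigma]=a$ for every $r\ge0$. By Tonelli's theorem,

$$\mathbb E\Big[\int_0^\sigma r\,dy(r)+a^2\frac{y(\sigma)}\sigma\Big]=a\int_0^\infty dy(r)\le aw.$$

By Lemmas C.2 and C.3, the cost at every $s$ is at most

$$aw+\frac{\Delta^2}{2L}+C\lambda\kappa^{3/2}\,\mathbb E(a/\sigma)^{3/2}.$$

The last expectation is at most $\int_0^1(1-v^2)^{-3/4}dv<\infty$. This proves Eq. (2). □

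### C.3 Proof and Remarks on Theorem 2.5 and Corollary 2.6

**Lower bounds.** Take $a=2R/w$ in Eq. (1). Then $La^2=4R/u$ and $\Delta^2/(2L)\le\pi uR$, so

$$4p/u\ge1-26\sqrt p-\pi u.$$

Either $p\ge u/4$ or $26\sqrt p\le13\sqrt u$, and both cases give the lower bound in (b). In particular, $\nu^*\ge u/8$ for $u\le10^{-3}$. Since $\nu^*$ is nonincreasing in $R$, we obtain $\nu^*\ge\min\{1,u\}/8000$ in both settings.

**Upper bound in (a).** Use Gaussian noise of fixed scale $\sigma=R/(2w)$. By Lemmas C.2 and C.3,

$$\mathbb E\,\mathrm{Reg}\le\Delta^2/(2L)+\sigma w\le R,\qquad\mathbb ED\le2u.\tag{5}$$

**Upper bound in (b).** Fix $\varepsilon\in(0,1/4)$. Put $L'=(1-\varepsilon)L$ and $R'=(1-2\varepsilon)R$, and use the notation of Appendix C.2 with $L'$ and Gaussian noise. Let $\sigma_j=(\varepsilon R/w)(1+\varepsilon)^{j-1}$. Let $J$ be the first index with $\sigma_J\ge R/(\varepsilon w)$, which depends only on $\varepsilon$. Write $x_j=x_{\sigma_j}$ and $G_j=G(\sigma_j)$. For $j\le J$, define the following functions of $s$:

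$$y_j=\frac{G_{j+1}-G_j}{\varepsilon\sigma_j},\qquad\rho_j=M-G_j+\sigma_jy_j,\qquad b_j=\rho_j-\rho_1.$$

They have three properties.

1. Convexity gives $y(\sigma_j)\le y_j\le y(\sigma_{j+1})\le w$. Direct calculation gives $b_{j+1}-b_j=\sigma_{j+1}(y_{j+1}-y_j)\ge0$.
2. By Lemma C.2, $\mathbb E\,\mathrm{Reg}(s,x_j)\le\rho_1+b_j$. Since $G_1\ge G(0)$, we have $\rho_1\le\Delta^2/(2L')+\varepsilon R$. This is at most $2\varepsilon R$ for small $u$.
3. Each $\nabla_sG_j$ lies in $\mathcal P$, so each $G_i-G_j$ is $\Delta$-Lipschitz. Hence $b_j$ is $(3\Delta/\varepsilon)$-Lipschitz.

Draw $B$ uniformly from $[0,2R']$, independently of $g$. Let $\delta=3J\Delta^2/(\varepsilon^2L)$. For $2\le j\le J$, let $\theta_j(s)$ be $(B-b_j(s))/\delta$ clipped to $[0,1]$, and set $\theta_1=1$, $\theta_{J+1}=0$. Our layer is the convex combination

$$f=\sum_{j=1}^J(\theta_j-\theta_{j+1})\,x_j=x_1+\sum_{j=2}^J\theta_j\,(x_j-x_{j-1}).$$

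*Lipschitz constant.* Varying the $x_j$ in the first expression contributes at most $L'$. Varying the $\theta_j$ in the second contributes at most $J\Delta\cdot3\Delta/(\varepsilon\delta)=\varepsilon L$. So $f$ is an $L$-layer.

*Regret.* The weights do not depend on $g$, and level $j$ has positive weight only if $b_j\le B$. The expected regret is therefore at most $2\varepsilon R+\mathbb EB=R$.

*Violation.* Unless $B$ lies in some interval $(b_j,b_j+\delta)$, the output is a single $x_j$, with $b_j\le B\le b_{j+1}$ if $j<J$. By Lemma C.3, these outcomes contribute at most

$$\sum_{j<J}\frac{b_{j+1}-b_j}{2R'}\cdot\frac{y_j}{L'\sigma_j}+\frac w{L'\sigma_J}+C\Big(\frac w{L'\sigma_1}\Big)^{3/2}\le\frac{(1+\varepsilon)w^2}{4L'R'}+\frac{\varepsilon u}{1-\varepsilon}+O_\varepsilon(u^{3/2}).$$

Here we used $\sum_jy_j(y_{j+1}-y_j)\le w^2/2$.

The exceptional intervals have probability at most $J\delta/(2R')=O_\varepsilon(u\Delta^2/w^2)$. In the general setting, $\nu\le1$. In the cardinality setting, $\nu\le2\Delta$ and $\Delta^2/w\le2\sqrt\pi$. Either way, these intervals contribute $O_\varepsilon(u\Delta/w)$. Let $u$ and $\Delta/w$ tend to zero, and then let $\varepsilon\to0$. This proves Eq. (3). □

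*Proof of Corollary 2.6.* In each example, $|\mathcal H|\le n^n$ and the indicator vectors have at most $n$ ones. Hence $\Delta\le\sqrt{2n}$ and $w\le n\sqrt{2\log n}$. For a lower bound on $w$, assign rows greedily, or extend a path by its best edge to an unvisited vertex. Each step examines fresh Gaussian variables, and closing the cycle costs $O(\sqrt{\log n})$ in expectation. So

$$w\ge\sum_{j<n}\mathbb E\max_{i\le j}g_i-O(\sqrt{\log n})\sim n\sqrt{2\log n}.$$

Now apply Eq. (3). □

**Remarks.** Let $h,h'$ be a diametral pair and $s=(h-h')/(4L)$. The regrets of an $L$-layer at $s$ and $-s$ sum to at least $\langle s,h-h'\rangle-2L\|s\|^2=\Delta^2/(8L)$. So $LR\ge\Delta^2/16$ is necessary.

The condition $\Delta/w\to0$ in Eq. (3) cannot be dropped. For $\mathcal H=\{0,1\}$, the derivative of a layer vanishes almost everywhere on its feasible region. If its infeasibility probability is at most $p$ everywhere, its mean is therefore $Lp$-Lipschitz. The preceding bound then gives $p\ge1/(16LR)=\pi u/8$.

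### C.4 Proof of Theorem 3.1

Since $\Delta/w=O(1/\sqrt{\log m})$, the asymptotic formula follows from Eq. (3). For the layer in Eq. (5), Eq. (4) gives

$$\mathbb E\,\mathrm{cv}\le\min\{\mathbb ED,\sqrt{\mathbb ED},\sqrt{2k}\}\le\min\{2u,\sqrt{2u},\sqrt{2k}\}.$$

If $\min\{u,k\}\le500$, the matching lower bound follows from $\nu^*\ge\min\{1,u\}/8000$. Otherwise, increase $R$ to replace $u$ by $\min\{u,k\}$. It remains to prove $CV^*=\Omega(\sqrt u)$ when $500\le u\le k$.

Let $f$ be an $L$-layer with worst-case regret at most $R$. Put $a=32R/w$, $x=f(ag)$ and $Q=\mathrm{Reg}(g,x)$, so that $\mathbb EQ\le w/32$. Let $h$ be a vertex nearest to $x$, and let $N$ count the indices with $|x_i-h_i|>1/4$. Then $\mathrm{cv}(x)^2\ge N/8$.

Let $F_i$ be $2x_i-1/2$ clipped to $[0,1]$. The map $g\mapsto F$ is $2La$-Lipschitz. It agrees with $h$ outside $N$ coordinates, and $\|F\|^2\le4k/3$.

**Change of variables.** Set $t=1/(4La)=u/(128w)$. The map $g\mapsto g-tF$ is injective and Lipschitz. Wherever $F$ is differentiable, a coordinate with $F_i\in\{0,1\}$ is extremal and has zero gradient. So $t\nabla F$ has rank at most $N$ and norm at most $1/2$, which gives $|\det(I-t\nabla F)|\ge2^{-N}$. By the area formula,

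$$\mathbb E\Big[2^{-N}\exp\big(t\langle g,F\rangle-t^2\|F\|^2/2\big)\Big]\le1.\tag{6}$$

**The exponent.** Let $\theta$ be the $k$-th largest entry of $g$, and let $h^*$ be the top-$k$ indicator of $g$. We have $Q=\sum_i|g_i-\theta|\,|h_i^*-x_i|$ and $|h_i^*-F_i|\le\frac43|h_i^*-x_i|$. Also $|k-\sum_iF_i|\le N$. Therefore

$$\langle g,F\rangle\ge M(g)-\tfrac43Q-|\theta|N.$$

Since $k\le m/2$, we have $|\theta|\le\max\{M(g),M(-g)\}/k$.

Let $\mathcal E$ be the event that $Q\le w/8$ and that both $M(g)$ and $M(-g)$ lie within $w/4$ of $w$. Markov's and Chebyshev's inequalities give $P(\mathcal E)\ge1-\frac14-32\pi/k\ge\frac12$.

On $\mathcal E\cap\{N\le u/1000\}$ we have $\langle g,F\rangle\ge w/2$. Using $u\le k$ and $w^2\ge k^2/\pi$, the logarithm of the integrand in Eq. (6) is then at least

$$\frac u{256}-\frac{2\pi u}{3\cdot128^2}-\frac{u\log2}{1000}\ge0.003u\ge1.5.$$

This event thus has probability at most $e^{-1.5}<1/4$. Hence $P(N>u/1000)\ge1/4$, and $\mathbb E\,\mathrm{cv}\ge\frac14\sqrt{u/8000}$. □

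### C.5 Proof of Proposition 3.2

Let $z=s+\sigma\xi$ with standard Gumbel noise. Sort it as $z_{(1)}>\dots>z_{(m)}$, and put $\zeta_j=z_{(j)}-z_{(j+1)}$. The next lemma uses the classical representation of Gumbel noise by exponential clocks.

**Lemma C.4.** *There are independent exponential variables $Y_j$ of rate $j$ with $\zeta_j\ge\sigma Y_j$. If $s=0$, then also $\zeta_k\le\sigma Y_k\,m/(m-k)$.*

*Proof.* The times $e^{-z_i/\sigma}$ are independent exponentials with rates $e^{s_i/\sigma}$. Given their order, the $j$-th arrival is $T_j=\sum_{i\le j}E_i/W_i$. Here the $E_i$ are i.i.d. standard exponentials, and the remaining total rate $W_i$ decreases in $i$. With $\Gamma_j=\sum_{i\le j}E_i$, this gives

$$e^{\zeta_j/\sigma}=T_{j+1}/T_j\ge\Gamma_{j+1}/\Gamma_j=:e^{Y_j}.$$

The ratios $\Gamma_j/\Gamma_{j+1}$ are independent with laws $\mathrm{Beta}(j,1)$, so the $Y_j$ are as claimed. If $s=0$, then $W_i=m-i+1$, so $T_{k+1}/T_k\le1+\frac m{m-k}E_{k+1}/\Gamma_k$. Bernoulli's inequality gives the last claim. □

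*Proof of (a).* The projection ignores a common shift of all coordinates, so we may center $\xi$ when applying Lemma C.2. With $\theta=\log(m/k)$,

$$y\le\mathbb EM(\xi)\le k\theta+m\,\mathbb E(\xi_1-\theta)_+\le k\log(em/k).$$

For $\sigma=a/U$ we have $rP(\sigma>r)\le a$. The regret is thus at most $k/L+ak\log(em/k)=R$.

Now condition on $\sigma$ and put $\beta=k/(L\sigma)$. The output $x$ is a common shift of $Lz$ clipped to $[0,1]$. Its fractional coordinates, if any, occupy consecutive ranks that include $k$ and $k+1$. Their scores differ by less than $1/L$.

If $D=1$, then $\mathrm{cv}=1-L\zeta_k$. By Lemma C.4, this case contributes at most $\mathbb E(1-L\sigma Y_k)_+\le\beta/2$.

If $D\ge2$, then $\zeta_k$ and one of $\zeta_{k\pm1}$ are less than $1/L$. Hence $P(D\ge2)\le2\beta^2$. Integration by parts against the Gumbel density gives

$$L\sigma\,\mathbb ED=\mathbb E\sum_ix_i(1-e^{-\xi_i})\le k.$$

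By Eq. (4) and Cauchy–Schwarz, this case contributes at most $\sqrt2\beta^{3/2}$.

Finally, $\beta=Uk/(La)$ and $k/(La)\sim u/2$. Averaging over $U$ bounds the CV by $(1+o(1))u/8$. □

*Proof of (b).* Let $\psi(v)=1/(1+e^{-v})$. The two rows of the CardNN-GS cost matrix differ by $2z_i$ plus a constant. Its converged output is therefore $x_i=\psi((2z_i-\theta)/\tau)$, with $\theta$ determined by $\sum_ix_i=k$.

*Gradient.* When $z_1=z_2$, the vector $e_1-e_2$ is an eigenvector of the Jacobian with eigenvalue $2x_1(1-x_1)/\tau$. Sending $k-1$ other scores to $+\infty$ and the rest to $-\infty$ makes $x_1\to1/2$. So $L\ge1/(2\tau)$.

*Regret.* Suppose $\sigma>0$ and fix $\varepsilon\in(0,1)$. Give the first $k$ items the score $(1-\varepsilon)\sigma\log(m/k)$, and the others score zero. Given $\xi_1$, the number of indices $j>k$ with $z_j>z_1$ is binomial, with mean asymptotic to $k(m/k)^\varepsilon e^{-\xi_1}$. Since $x_1$ is at most $k$ divided by the rank of $z_1$, we get $\mathbb Ex_1\to0$. By symmetry among the first $k$ items, and since $\varepsilon$ is arbitrary,

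$$R\ge(1-o(1))\,\sigma k\log(m/k).$$

*Violation.* Take $s=0$, and put $\alpha=1-x_{(k)}$ and $\alpha'=x_{(k+1)}$. Then

$$\frac{\alpha\alpha'}{(1-\alpha)(1-\alpha')}=e^{-2\zeta_k/\tau}\le1,$$

so $\alpha+\alpha'\le1$. For a fixed such sum, the left side is largest when $\alpha=\alpha'$. Hence

$$\mathrm{cv}(x)\ge\sqrt{2(\alpha^2+\alpha'^2)}\ge\alpha+\alpha'\ge2\psi(-\zeta_k/\tau).$$

If $\sigma=0$, this gives $\mathrm{cv}\ge1$ and we are done. Otherwise, Lemma C.4 gives

$$\mathbb E\,\mathrm{cv}\ge\int_0^\infty2\psi(-v)\,be^{-bv}\,dv,\qquad b=\Big(1-\frac km\Big)\frac{k\tau}\sigma.$$

The integral increases in $b$ and is asymptotic to $2b\log2$ as $b\to0$. The gradient and regret bounds give $b\ge(1-o(1))u/4$. So the CV is at least $(4\log2-o(1))\,u/8$. □
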